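\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Distribution-Free Analysis of Loss Probabilities]
{Distribution-Free Analysis of Loss Probabilities in $GI/GI/m/n$
Queueing Systems near Critical Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the loss probability $p_{m,n}$ of the queue with
$m$ servers, $n$ waiting places, and arbitrary interarrival and
service time distributions with finite means. At load 1, unless both
distributions are degenerate, $p_{m,n}/p_{1,n}\to1$ as $n\to\infty$
whenever $mp_{1,n}\to0$. For Poisson input and load 1 three further
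results are proved. First, $|1/p_{m,n}-1/p_{1,n}|\le Cm$ with an
absolute constant $C$. Second, if $m$ is fixed and the service time
tail is regularly varying with index $-\alpha$, $1<\alpha<2$, then
$1/p_{m,n}-1/p_{1,n}\to\alpha(m-1)$. Third, one explicit formula gives
$p_{m,n}$ up to absolute constant factors for all $m,n\ge1$ and all
service time distributions.
\end{abstract}
\maketitle

\section{\bf Introduction}
\noindent For Poisson input and general service times, the loss
probability is known exactly when there is no waiting room (Erlang's
formula, extended by Sevastyanov \cite{Sev}) and when there is one
server. For several servers with a waiting room no general formula is
available, and buffers are dimensioned by approximations such as those
of Hokstad \cite{Hok} and Nozaki and Ross \cite{NR}. A common device is
to treat $m$ busy servers as one server working $m$ times faster. We
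determine how accurate this device is near critical load, and what
happens when it fails.

We consider the first-come first-served $GI/GI/m/n$ queue with $m\ge1$
servers and $n\ge1$ waiting places. Service times are distributed as
$S$ and interarrival times as $T/m$, where $S$ and $T$ are independent
positive random variables with
\[
\E S=1,\qquad \E T=1/\varrho .
\]
Thus the load is $\varrho$ for every $m$, and $m=1$ is the system with
one fast server, in a different time unit. A departure precedes a
simultaneous arrival. The loss probability $p_{m,n}$ is the limit of
the expected fraction of lost customers among the first $k$ arrivals.
It exists and is independent of the initial state (Section 4). The
unused fraction of capacity is
$\iota_{m,n}=1-\varrho(1-p_{m,n})$.

For Poisson input define $\pi_0=1$ and
\begin{equation}\label{rec}
\pi_k=\sum_{i=0}^k r_i\pi_{k-i+1},\qquad
r_i=\E\,\e^{-\varrho S}\frac{(\varrho S)^i}{i!}.
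\end{equation}
This is the convolution recurrence of Tak\'acs \cite{Tak}. It solves
the single-server problem: $1/\iota_{1,n}=1+\varrho\pi_n$ (see the
survey \cite{AbSurvey}).

Abramov \cite{Ab} applied a recurrence of this type to the $GI/M/m/n$
queue. He showed that if $m$ is fixed, $n(1-\varrho)$ has a finite
nonnegative limit and the third moments of the interarrival times are
bounded, then the leading term of $p_{m,n}$ does not involve $m$. That
result is our starting point. Geometric large-buffer asymptotics are
known for exponential service (Kim and Choi \cite{KC}) and for
quasi-birth-and-death models (Miyazawa, Sakuma and Yamaguchi
\cite{MSY}). Whitt obtained heavy-traffic limits for loss proportions
with one server \cite{W1}, a many-server limit for a special class of
service times \cite{W3}, and a heuristic diffusion approximation for
general service times \cite{W2}. Andersen and Asmussen \cite{AA} found
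the loss asymptotics of a centered L\'evy process between two barriers
in the finite variance and stable cases. For an infinite waiting room,
queue-length bounds that are uniform in $m$ were proved under moment
conditions by Gamarnik and Goldberg \cite{GG} and Li and Goldberg
\cite{LG}.

Our results go beyond this work in two respects.

\smallskip
$\bullet$ The asymptotic independence of $m$ is proved for arbitrary
distributions with finite means, for which there may be no scaling
limit at all. For Poisson input at load 1, recurrence \eqref{rec} gives
the multiserver quantity $1/p_{m,n}$ with an error of at most $Cm$,
whatever $n$ and the service distribution are. For regularly varying
tails of index between $-2$ and $-1$ the limit of the error is found
exactly.

\smallskip
$\bullet$ For Poisson input at load 1 the order of $p_{m,n}$ is
determined for all $m$ and $n$, with constants that do not depend on
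the service distribution. For heavy tails this reveals a regime between
the single-server behavior and Erlang's $m^{-1/2}$.

\smallskip
Several tools are borrowed. Lemma \ref{greedy} is a comparison of the
kind introduced by Sonderman \cite{Son}. Systems whose servers never
stop go back to Borovkov and to Iglehart and Whitt \cite{IW}, and are
used for bounds in \cite{GG,LG}. The test function of Section 5 comes
from Siegmund's duality \cite{Sie}, and \eqref{tv} is a truncated
variation in the sense of \cite{LM}.

Section 2 explains the results informally and Section 3 states them.
Section 4 contains comparison lemmas, and Section 5 treats renewal
input. Section 6 connects \eqref{rec} with the multiserver queue.
Sections 7--9 prove the three theorems on Poisson input, and Section 10
gives examples. Classical results that we use are stated in the
Appendix.

\section{\bf Some heuristic arguments}
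\noindent Write $x\wedge y=\min(x,y)$ and
\[
V(x)=\E[S(S\wedge x)],\qquad V_a(x)=\E[T(T\wedge x)].
\]
Let the input be Poisson and $\varrho=1$. During a service of length
$y$, customers arrive at rate $m$ and the other servers remove them at
rate $m-1$. The queue gains about $y$ customers, whatever $m$ is. So
$m$ should be irrelevant as long as this gain is almost instantaneous
on the time scale on which the queue crosses the buffer. That scale is
$n^2/(mV(n))$, and the services that matter may last a time of order
$n$. The natural small parameter is therefore $mV(n)/n$.

If this parameter is large, many long services overlap. The net input
over time $t$ is then roughly Gaussian with variance of order $mtV(t)$.
The buffer is crossed in the time $t_*$ at which this variance reaches
$n^2$. Each crossing costs about $n$ customers out of $mt_*$, which
suggests a loss probability of order $V(t_*)/n$. These arguments are
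not used in the proofs.

\section{\bf Formulation of the main results}
\noindent Except in Section 8, $c$ and $C$ denote positive absolute
constants, which may change from line to line, and $x\asymp y$ means
$cy\le x\le Cy$. Put
\[
\eta=|1-\varrho|+\frac{V(n)+V_a(n)}{n}.
\]
For fixed distributions the second term tends to 0 as $n\to\infty$, by
dominated convergence.

Let $X_0,X_1,\dots$ be independent copies of $X=S-T$. The dam of
capacity $x$ is the sequence $w_0=0$, $w_{k+1}=x\wedge(w_k+X_k)^+$. Its
overflow rate
\[
f(x)=\lim_{K\to\infty}\frac1K\sum_{k<K}\E(w_k+X_k-x)^+
\]
does not involve $m$.

\begin{thm}\label{t1}
There are absolute constants $c,C$ such that every $GI/GI/m/n$ queue
with $m\eta\le c$ satisfies
\begin{equation}\label{m1}
|p_{m,n}-f(n)|\le C\eta\,(m\eta)^{1/3}.
\end{equation}
\end{thm}

\begin{cor}\label{c1}
{\rm(i)} Let the distributions of $S$ and $T$ be fixed and not both
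degenerate, and let $\varrho=1$. Then $p_{1,n}\to0$, and
$p_{m,n}/p_{1,n}\to1$ whenever $n\to\infty$ and $mp_{1,n}\to0$.

{\rm(ii)} Let the distributions depend on $n$, with $S^2$ and $T^2$
uniformly integrable, $\Var S+\Var T\to\omega>0$ and
$n(1-\varrho)\to\delta\in\mathbb R$. If $m=o(n)$, then
$np_{m,n}\to\delta/(\e^{2\delta/\omega}-1)$, where the limit means
$\omega/2$ for $\delta=0$.
\end{cor}

Part (ii) with exponential $S$ and fixed $m$ contains Theorem 3.2 of
\cite{Ab}. We do not claim that the exponent $1/3$ is optimal. For
Poisson input it can be replaced by 1.

\begin{thm}\label{t2}
Let the input be Poisson. If $m\eta\le c$, then
\begin{equation}\label{m2}
|\pi_n\iota_{m,n}-1|\le Cm\eta .
\end{equation}
If $\varrho=1$, so that $1/p_{1,n}=1+\pi_n$, then for all $m,n\ge1$
\begin{equation}\label{m3}
\Big|\frac1{p_{m,n}}-\frac1{p_{1,n}}\Big|\le Cm .
\end{equation}
\end{thm}

For $\varrho>1$, \eqref{m2} bounds the relative error in
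$p_{m,n}-(\varrho-1)/\varrho$, even when this difference is
exponentially small in $n$. For fixed $\varrho<1$ our bounds say
nothing about the rate at which $p_{m,n}$ vanishes. The next theorem
shows that the order $m$ in \eqref{m3} cannot be lowered.

\begin{thm}\label{t3}
Let the input be Poisson, let $\varrho=1$, and let $\PP\{S>x\}$ be
regularly varying with index $-\alpha$, where $1<\alpha<2$. Then for
every fixed $m$
\begin{equation}\label{m4}
\lim_{n\to\infty}\Big(\frac1{p_{m,n}}-\frac1{p_{1,n}}\Big)=\alpha(m-1).
\end{equation}
\end{thm}

\begin{thm}\label{t4}
Let the input be Poisson and $\varrho=1$. Let $t_*$ be the unique
positive root of $mtV(t)=n^2$. Then for all $m,n\ge1$ and all service
time distributions
\begin{equation}\label{m5}
p_{m,n}\asymp\frac{V(n\wedge t_*)}{n}.
\end{equation}
\end{thm}

\section{\bf Derivation of the comparison inequalities}
\noindent We write $p=p_{m,n}$ and $\iota=\iota_{m,n}$. The function
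$V(x)$ is nondecreasing and $V(x)/x$ is nonincreasing. Also
$\E[S;S>x]\le V(x)/x\le1$, and $V(1)\ge3/4$ because
$y(y\wedge1)\ge y-1/4$. Call $s$ \emph{admissible} if
$\E(S\wedge s)\ge1/2$. This holds if $V(s)\le s/2$, and it implies
$s\ge1/2$. Since $\e^{-z}\le1-z/2$ on $[0,1]$, for admissible $s$ and
independent copies $S_i$ of $S$ we have
\begin{equation}\label{chern}
\PP\Big\{\sum_{i=1}^l(S_i\wedge s)\le y\Big\}\le\e^{(y-l/4)/s}.
\end{equation}

\begin{lem}\label{greedy}
Fix the arrival epochs and positive numbers $S_1,S_2,\dots$. Let the
queue start empty and give its $k$th accepted customer the service time
$S_k$. Consider any schedule that accepts a subsequence of the
arrivals, starts their services in order, gives the $k$th of them a
service time $S_k'\ge S_k$, and never has more than $m$ customers in
service or more than $n$ waiting. By every time the queue has accepted
at least as many customers as the schedule.
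\end{lem}

\begin{proof}
Let $a_k,b_k$ and $a_k',b_k'$ be the acceptance and starting times in
the queue and in the schedule. Suppose that $a_i\le a_i'$ and
$b_i\le b_i'$ for $i<k$. Then $\#\{i<k:b_i+S_i>t\}$ is at most the same
count for the schedule. Hence it is at most $m+n-1$ at $t=a_k'$ and at
most $m-1$ at $t=b_k'$. Now $a_k$ is the first arrival epoch after
$a_{k-1}$ with the former property, and $b_k$ is the first
$t\ge\max(a_k,b_{k-1})$ with the latter. So $a_k\le a_k'$ and
$b_k\le b_k'$.
\end{proof}

The treatment of the arrivals after the $k$th is a schedule for an
initially empty system. So the expected number of losses among the
first $k$ arrivals is superadditive, and $p$ exists. In the same way,
initial customers cannot reduce the losses. Nor do they increase $p$:
the proof of the lemma is unchanged when both systems have the same
initial customers, and a schedule may reject everybody until these have
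left. The lemma also shows that $p_{m,n}$ is nonincreasing in $n\ge0$.

The \emph{autonomous system} has the same arrivals, but its servers run
$m$ independent stationary renewal processes with intervals distributed
as $S$. We call these intervals jobs. Its queue $\widehat Q$ starts
empty, and an arrival joins it if $\widehat Q<n$. At each renewal epoch
the server takes the first waiting customer. If there is none, the
epoch is a \emph{dummy start}. The service times of the successive real
customers are independent copies of $S$, independent of the arrivals.
By Lemma \ref{greedy}, the autonomous system loses on average at least
as many customers as the original one.

\begin{lem}\label{assoc}
Fix the arrival epochs, a time $t$ and a bounded nondecreasing function
$\varphi\ge0$. Let $J$ be the number of dummy starts before $t$, and
$S_j^*(u)$ the full length of the job at server $j$ at time $u$. Then
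\[
\E\sum_{u}\sum_j\varphi(S_j^*(u))\le(m-1)\,\E[S\varphi(S)]\,\E J,
\]
where $u$ runs over these dummy starts and $j$ over the $m-1$ servers
other than the one starting at $u$.
\end{lem}

\begin{proof}
Condition on all servers except $j$, and let $u$ be an epoch of one of
them. Let $\Delta(y)$ be the number of arrivals minus the number of
renewal epochs in $[y,u)$. Then $\widehat Q(u-)\ge1$ if and only if,
for some $y\in[0,u)$,
\[
\Delta(y)\ge1\quad\text{and}\quad\Delta(z)>-n\ \text{ for all }z\in[y,u).
\]
For necessity take for $y$ the last time at which $\widehat Q$ leaves
0. For sufficiency, $\widehat Q(u-)\ge\Delta(y)$ if $[y,u)$ contains no
loss, and otherwise $\widehat Q(u-)\ge n+\Delta(z)$ for $z$ just after
the last loss.

The length $S^*=S_j^*(u)$ has the size-biased distribution of $S$. The
age of the job is $S^*$ times an independent uniform variable, and the
earlier intervals are independent of both. Increasing $S^*$ moves all
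earlier epochs of server $j$ backwards, so no $\Delta(y)$ decreases.
Thus $\PP\{\widehat Q(u-)=0\mid S^*\}$ is nonincreasing in $S^*$, and
\[
\E[\varphi(S^*);\widehat Q(u-)=0]\le\E[S\varphi(S)]\,\PP\{\widehat Q(u-)=0\}.
\]
Sum over $u$ and $j$.
\end{proof}

\section{\bf The proof of Theorem \ref{t1} and Corollary \ref{c1}}
\subsection*{The dam}
Let $Y_k=X_0+\dots+X_{k-1}$. The total overflow in the first $K$ steps
equals
\begin{equation}\label{tv}
\max\sum_i(Y_{t_i}-Y_{s_i}-x),\qquad 0\le s_1<t_1\le s_2<t_2\le\dots\le K,
\end{equation}
the empty sum being allowed. Indeed, each term is at most the overflow
in its interval. Equality holds for the intervals that run from a last
visit to 0 to the last overflow before the next visit to 0. The mean of
\eqref{tv} is superadditive in $K$, so $f$ exists. By \eqref{tv} it is
convex and nonincreasing. The underflow rate, that is, the long-run
mean of $(w_k+X_k)^-$, is $\phi(x)=f(x)-\E X\ge0$.

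For Lipschitz $\psi$ put $\mathcal L\psi(z)=\E\psi(z+X)-\psi(z)$. By
telescoping,
\begin{equation}\label{bal}
\frac1K\sum_{k<K}\E\mathcal L\psi(w_k)
=\frac1K\sum_{k<K}\E[\psi(w_k+X_k)-\psi(w_{k+1})]+O(1/K).
\end{equation}
Let $\psi'$ rise linearly from $-1$ to 0 on $[0,x]$ and be constant on
either side. The right side tends to $\phi(x)$, and Taylor's formula on
the left gives
\begin{equation}\label{phiup}
\phi(x)\le|\E X|+x^{-1}\E[|X|(|X|\wedge x)].
\end{equation}
If $\psi'$ rises instead from $-1/2$ to $1/2$ on $[-x,2x]$, we get
\begin{equation}\label{philow}
f(x)\ge(6x)^{-1}\E[|X|(|X|\wedge x)]\qquad\text{for }\varrho=1 .
\end{equation}
Let $\eta\le1/4$. Since $|X|\le\max(S,T)$, \eqref{phiup} gives
$\phi(n/4)\le C\eta$. By convexity,
\begin{equation}\label{lip}
f(x)+\phi(x)\le C\eta,\qquad|f(x)-f(n)|\le C\eta\frac{|x-n|}{n}
\qquad(x\ge n/2).
\end{equation}

Let $h(z)$ be the probability that $(z+Y_k)_{k\ge0}$ enters
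$(-\infty,0)$ without having entered $(x,\infty)$. Put
$g(z)=\int_z^\infty h(y)\dd y$. As $h$ is nonincreasing, $g$ is convex.
It has slope $-1$ on $(-\infty,0)$ and vanishes on $[x,\infty)$. The
derivative of $\mathcal Lg$ is almost everywhere $h(z)-\E h(z+X)$. This
is nonnegative for $z<0$, zero on $[0,x]$ and nonpositive for $z>x$. So
$\mathcal Lg$ is constant on $[0,x]$, and \eqref{bal} identifies the
constant. Using also Jensen's inequality, we obtain
\begin{equation}\label{poisson}
\mathcal Lg=\phi(x)\ \text{ on }[0,x],\qquad
-|\E X|\le\mathcal Lg\le\phi(x)\ \text{ on }\mathbb R .
\end{equation}

Put $\varepsilon=(m\eta)^{1/3}$, which we may assume small. Truncation
at $n$ and Chebyshev's inequality give
\begin{equation}\label{conc}
\PP\{|S_1+\dots+S_n-n|>\varepsilon n\}\le5\eta/\varepsilon^2\le5\varepsilon .
\end{equation}
In both the original and the autonomous system, the service times of
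the waiting customers are independent copies of $S$, given the
queue-length history.

\subsection*{The lower bound}
Take $x=(1+2\varepsilon)n$. Attach a service time $S_i$ to the $i$th
arrival, whether or not it is accepted, and let $T_i/m$ be the next
interarrival time. Let $U_i$ be the unfinished work that this arrival
finds, and $O_i$ the total idle time of the servers until the next
arrival. Then
\[
U_{i+1}=U_i+S_i\one\{i\text{ is accepted}\}-T_i+O_i .
\]
We have $\E U_k\le(m+n)\E\max_{i\le k}S_i=o(k)$, so the long-run mean of
$O_i$ is $p-\E X$. Also $g(U_{i+1})\ge g(U_i+S_i-T_i)-O_i$, and $g$ is
bounded on $[0,\infty)$. By \eqref{poisson} and \eqref{lip},
\begin{equation}\label{low1}
p\ge f(x)-C\eta\limsup_{k\to\infty}\frac1k\sum_{i\le k}\PP\{U_i>x\}.
\end{equation}

If $U_i>x$, then either the waiting work exceeds $(1+\varepsilon)n$, or
the sum of $S\wedge n$ over the customers in service exceeds
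$\varepsilon n$. The first event has probability at most $5\varepsilon$
by \eqref{conc}. For the second, apply Theorem A2 to $T\wedge n$, whose
mean is at least $1/2$. It shows that a service of length $S$ is seen
on average by at most $2mS+4V_a(n)$ arrivals. The frequency of the
second event is therefore at most
\[
\frac{\E[(S\wedge n)(2mS+4V_a(n))]}{\varepsilon n}
\le\frac{4m\eta}{\varepsilon}\le4\varepsilon .
\]
Now \eqref{low1} and \eqref{lip} give $p\ge f(n)-C\varepsilon\eta$.

\subsection*{The upper bound}
Take $x=(1-4\varepsilon)n$ and $G(z)=g(z-2\varepsilon n)$. Then $G$ has
slope $-1$ below $2\varepsilon n$ and vanishes above
$(1-2\varepsilon)n$. Run the autonomous system from its first arrival,
at time 0, until just before arrival $k+1$. Let $L$ and $J$ be the
numbers of losses and dummy starts. The mean number of renewal epochs
is $k/\varrho$, so
\begin{equation}\label{JL}
\E J\ge\E L-k\E X .
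\end{equation}
Let $U$ be the unfinished work, including that of dummy and initial
jobs, minus $m$ times the time to the next arrival. It changes only at
the following events.

At an accepted arrival $U$ jumps by a fresh copy of $S-T$. The mean
increment of $G(U)$ is at most $\phi(x)$.

At a loss $U$ jumps by $-T$. Then $G(U)$ increases by at most $T$, and
it does not change unless $T>\varepsilon n$ or the work of the $n$
waiting customers is below $(1-\varepsilon)n$. By \eqref{conc}, losses
contribute at most $C\varepsilon\E L$ in mean.

At a dummy start $U$ jumps by a fresh $S$. Then $G(U)$ does not
increase. It decreases by $S$ if $S\le\varepsilon n$ and the jobs at the
other servers have total length at most $\varepsilon n$. Apply Lemma
\ref{assoc} with $\varphi(y)=1\wedge(y/\varepsilon n)$. The second
condition fails on average at no more than $(m\eta/\varepsilon)\E J$
dummy starts. Since $\E[S;S\le\varepsilon n]\ge1-\eta/\varepsilon$,
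dummy starts contribute at most $-(1-2\varepsilon)\E J$.

Initially $U\ge0$, and $G$ is nonnegative. Hence
\[
(1-2\varepsilon)\E J\le G(0)+k\phi(x)+C\varepsilon\E L .
\]
By \eqref{JL} and \eqref{lip}, $\limsup\E J/k\le\phi(n)+C\varepsilon\eta$.
Using \eqref{JL} again,
$p\le\limsup\E L/k\le f(n)+C\varepsilon\eta$. Theorem \ref{t1} is
proved.

\subsection*{The corollary}
(i) We have $\PP\{T\le2\}\ge1/2$, and $|X|\ge S/2$ on
$\{S\ge4,T\le2\}$. So $V(n)\le4+8\E[|X|(|X|\wedge n)]$, and likewise for
$V_a$. As $X$ is not identically 0, \eqref{philow} and \eqref{lip} show
that $f(n)/\eta$ stays between two positive numbers. Apply \eqref{m1}
with 1 and with $m$ servers.

(ii) Here $\eta=O(1/n)$, so it suffices to find $\lim nf(n)$. Put
$\theta=2\delta/\omega$. In \eqref{bal} take $x=n$ and
$\psi(z)=n^2\Psi(z/n)$, where $\Psi$ has three bounded derivatives and
$\Psi'(y)=(\e^{\theta y}-\e^\theta)/(\e^\theta-1)$ on $[0,1]$. For
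$\theta=0$ the formulae are understood as limits. By uniform
integrability,
\[
\mathcal L\psi(ny)\to\tfrac{\omega}{2}\Psi''(y)-\delta\Psi'(y)
=\frac{\delta\e^\theta}{\e^\theta-1}
\]
uniformly on $[0,1]$. The right side of \eqref{bal} differs from
$n\phi(n)$ by at most a fixed multiple of the long-run mean of
$(w_k+X_k-w_{k+1})^2$. For every $y$ this mean is at most
$y(f(n)+\phi(n))+\E[X^2;|X|>y]$, so it tends to 0. Finally
$nf(n)=n\phi(n)-\delta+o(1)$.

\section{\bf Derivation of the basic relations for Poisson input}
\subsection*{The recurrence}
Let $\xi$ have the distribution $(r_i)$, and let $r(z)=\E z^\xi$. Let
$\sigma$ be the least positive root of $r(z)=z$, so that $\sigma=1$ for
$\varrho\le1$. Put $W(k)=\pi_k$ for $k\ge1$ and $W(k)=0$ for $k\le0$.
Then \eqref{rec} says that for all integers $k$
\begin{equation}\label{harm}
\E W(k+1-\xi)-W(k)=\one\{k=0\}.
\end{equation}
Hence the functions $g_l(z)=\sum_{k\le l-z}W(k)$ satisfy
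\begin{equation}\label{gl}
\begin{gathered}
\E g_l(z-1+\xi)-g_l(z)=\one\{z\le l\},\\
g_l(z)-g_l(z+1)=W(l-z).
\end{gathered}
\end{equation}

\begin{lem}\label{Wlem}
The sequence $W(k)$ is nondecreasing, and $W(k)\sigma^k/k$ is
nonincreasing for $k\ge1$. If $\varrho=1$, then $\pi_n\asymp n/V(n)$.
\end{lem}

\begin{proof}
Run a walk with steps $1-\xi$ from $k\ge1$ until it equals $k+1$ or is
at most 0. Let $u>0$ be the probability of the first outcome. By
\eqref{harm}, $W(k)=uW(k+1)$. If $\varrho\le1$, the walk is a
submartingale, so $k\le u(k+1)$. If $\varrho>1$, apply this to
$\sigma^k\pi_k$, which solves \eqref{rec} for the distribution
$(r_i\sigma^{i-1})$ with mean $r'(\sigma)<1$.

Let $\varrho=1$. By \eqref{harm},
\begin{equation}\label{gf}
\sum_kW(k)z^k=\frac{z}{r(z)-z},\qquad 0<z<1.
\end{equation}
Take $z=1-1/(2n)$. The left side is of order $n\pi_n$, because
$\pi_n\one\{k\ge n\}\le W(k)\le\pi_n(1+k/n)$. The denominator is
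$\E[\e^{-S/2n}-1+S/2n]\asymp V(n)/n^2$.
\end{proof}

\subsection*{A random walk in the multiserver queue}
Represent the input as the superposition of $m$ independent Poisson
processes of rate $\varrho$, one for each server, and call their points
\emph{ticks}. This only labels the arrivals, and all customers still
join the common queue. Number the services (jobs) in the order of their
starting times $b_k$. Let $\xi_k$ be the number of ticks of its own
server during job $k$. We may generate these ticks together with $S_k$,
as a mark of job $k$, and generate the ticks of idle servers
separately. The marks are independent and identically distributed, and
$\xi_k$ is distributed as $\xi$.

Write $j\prec k$ if $j<k$ and $b_k<b_j+S_j$. Let $R_{j,k}$ be the number
of ticks of job $j$ after $b_k$. Let $Q_k\le n-1$ be the number of
customers left waiting when job $k$ starts. Define
\[
Z_k=1+Q_k+\sum_{j\prec k}R_{j,k}.
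\]
Let $L_k$ be the number of losses, and $I_k\in\{0,1\}$ the number of
ticks of idle servers, between starts $k$ and $k+1$, including a tick
that causes start $k+1$. Counting arrivals gives
\begin{equation}\label{Z}
Z_{k+1}=Z_k-1+\xi_k-L_k+I_k .
\end{equation}
Thus $Z$ is driven by the same random walk for every $m$.

The system regenerates when it empties, and the cycles have finite
mean. Indeed, the time average of the number of jobs with residual time
above $y$ is at most $m\varrho\E(S-y)^+$, which is below $1/2$ for large
$y$. From a state without such jobs, the system is empty after a fixed
time with probability bounded below.

Let job 1 start a busy period of $\Lambda$ jobs, so that
$Z_1=Z_{\Lambda+1}=1$. Define the expectation for a typical job by
$\E_0\Phi=\E\sum_{k\le\Lambda}\Phi_k/\E\Lambda$. Under $\PP_0$, the
marks of the typical job and of all later jobs keep their distribution.
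They are independent of the earlier marks and the earlier history.
Since $j\prec k$ only within a busy period,
\begin{equation}\label{swap}
\E_0\sum_{j:\,j\prec k}\Phi_{j,k}=\E_0\sum_{k:\,j\prec k}\Phi_{j,k}
\qquad(\Phi\ge0),
\end{equation}
where the typical job is $k$ on the left and $j$ on the right. Idle
ticks have rate $m\varrho\iota$ and starts have rate $m\varrho(1-p)$, so
\[
\beta:=\E_0I=\frac{\iota}{1-p}.
\]

An idle tick may occur when $Z$ is large. To remove this effect, put
$Z_1'=1$ and
\[
Z_{k+1}'=\max(1,Z_k'-1+\xi_k-L_k)=Z_k'-1+\xi_k-L_k+I_k',
\]
which defines $I_k'\ge0$. Then $1\le Z_k'\le Z_k$. Hence
$Z'_{\Lambda+1}=1$ and $\E_0I'=\beta$.

\begin{lem}\label{dens}
For all integers $i\le l$,
$\PP_0\{i<Z'\le l\}\le\beta[W(l)-W(i)]$.
\end{lem}

\begin{proof}
The function $H=g_l-g_i$ is nonincreasing by \eqref{gl}. Let
$y=Z_k'-1+\xi_k$. If $y\ge1$, then $Z_{k+1}'\le y$. If $y=0$, then
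$Z_{k+1}'=1$ and $I_k'\ge1$. In both cases
$H(Z_{k+1}')\ge H(y)-I_k'[W(l)-W(i)]$. Sum over a busy period and use
\eqref{gl}.
\end{proof}

Fix an admissible $s$. The jobs $k$ with $j\prec k$ use $m-1$ servers,
and on each server all but the last of them end before job $j$ does.
So their number is less than
\[
\tau_j=\min\Big\{l:\sum_{i=1}^l(S_{j+i}\wedge s)>(m-1)(S_j+s)\Big\}.
\]
Put
\[
D_j=\max_{0\le l\le l'\le\tau_j}\ \sum_{i=l+1}^{l'}(\xi_{j+i}-1).
\]
Let $(S,\xi,\tau,D)$ be distributed as $(S_j,\xi_j,\tau_j,D_j)$. Given
$S$, the variable $\xi$ is independent of $(\tau,D)$. By \eqref{chern},
\begin{equation}\label{tau}
\E[\tau^2\mid S]\le Cm^2(S+s)^2 .
\end{equation}

\begin{lem}\label{key}
Let $x\ge1$ be an integer, $l=n+x$ and $F(z)=1-W(l-z)/W(l)$. Put
\[
a=\E\Big[\Big(1\wedge\frac\xi x\Big)\tau\Big],\qquad
d=\E\Big[\Big(1\wedge\frac\xi x\Big)\tau F(\xi+D)\Big].
\]
If $a<1$, then $1/\beta\le W(l)\,[1+d/(1-a)]$.
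\end{lem}

\begin{proof}
Let $q=\PP_0\{Z'>l\}$. If $Z_k'>l$, then $\sum_{j\prec k}\xi_j>x$, and so
$\sum_{j\prec k}(1\wedge\xi_j/x)\ge1$. For $j\prec k$ the recursion for
$Z'$ gives $Z_k'\le Z_j'+\xi_j+D_j$. By \eqref{swap},
\[
q\le\E_0\big[(1\wedge\xi_j/x)\,\tau_j\,\one\{Z_j'>l-\xi_j-D_j\}\big].
\]
Here $Z_j'$ is independent of $(\xi_j,\tau_j,D_j)$. By Lemma \ref{dens},
$\PP_0\{Z'>l-z\}\le q+\beta W(l)F(z)$. Therefore
$q\le aq+\beta W(l)d$. Lemma \ref{dens} also gives
$1-q\le\beta W(l)$. The two inequalities yield the claim.
\end{proof}

\section{\bf The proof of Theorem \ref{t2}}
\noindent Let $m\eta\le c$. Define $N$ by $1/N=1/n+\log(1/\sigma)$, and
put $v=V(N)$. By Lemma \ref{Wlem}, for $l\ge n$ and $z\ge0$
\begin{equation}\label{Wlip}
W(l-z)\ge W(l)\Big(1-1\wedge\frac zN\Big),\qquad W(n+z)\le\pi_n\e^{z/N}.
\end{equation}
We claim that $v/N\le6\eta$ and $v\ge3/4$. This is clear for
$\varrho\le1$. For $\varrho>1$ put $\theta=1-\sigma$. Then
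$\E[\e^{-\varrho\theta S}-1+\varrho\theta S]=(\varrho-1)\theta$. As
$\e^{-y}-1+y\ge y(y\wedge1)/3$, we get
$\theta V(1/\theta)\le3(\varrho-1)$. So $\theta\le4\eta$,
$\log(1/\sigma)\le2\theta$ and $N\ge1$. Finally
$v/N\le V(n)/n+2\theta V(1/\theta)\le6\eta$.

\subsection*{The upper bound for $\iota$}
Introduce ticks in the autonomous system. Let $R_j$ be the number of
ticks remaining in the current job of server $j$, and let
$\widehat Z=\widehat Q+\sum_jR_j$. An accepted arrival leaves
$\widehat Z$ unchanged. A loss lowers it by 1 to a value of at least
$n$, and so leaves $g_n(\widehat Z)=0$. By \eqref{gl}, the mean
increment of $g_n(\widehat Z)$ is at most 1 at a real start, and at most
$1-W(n-\widehat Z)$ at a dummy start. Hence
\[
\E\sum_uW(n-\widehat Z(u-))\le mt+g_n(0),
\]
the sum being over the $J$ dummy starts before time $t$.

At such a start $\widehat Z(u-)$ is the sum of $R_j$ over the other
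servers. Given the renewal processes and the past ticks, $R_j$ is
Poisson with mean at most $2S_j^*(u)$. By \eqref{Wlip} and Lemma
\ref{assoc}, the left side is at least $\pi_n(1-2mv/N)\E J$. By Lemma
\ref{greedy}, $\liminf\E J/(mt)\ge\iota$. Thus
$\pi_n\iota\le1+Cm\eta$.

\subsection*{The lower bound for $\iota$}
We apply Lemma \ref{key} with $s=2v$, which is admissible because
$2v\le N$. For $x\le N$, \eqref{tau} gives
\[
a\le Cm\E[(1\wedge S/x)(S+v)]\le C_1mv/x
\]
with an absolute $C_1\ge1$. Take $x=\lceil2C_1mv\rceil$. Then
$x/N\le Cm\eta\le1$ and $a\le1/2$.

To estimate $d$, note that
$\E(\xi\wedge N)^2\le\E[N^2\wedge(\varrho S+\varrho^2S^2)]\le Cv$.
Condition on $S=S_j$. By Wald's identity, the probability that
$\xi_{j+i}>N$ for some $i\le\tau$ is at most $Cv\E[\tau\mid S]/N^2$.
Off this event $D\le2\max_{l\le\tau}|M_l|+\eta\tau$, where $M_l$ is the
centered sum of $\xi_{j+i}\wedge N$ over $i\le l$. Doob's inequality and
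\eqref{tau} give
\[
\E\big[(1\wedge D/N)^2\mid S\big]
\le\frac C{N^2}\big(v\E[\tau\mid S]+\eta^2\E[\tau^2\mid S]\big)
\le\frac{C(S+x)^2}{N^2}.
\]
By \eqref{Wlip}, $F(\xi+D)\le1\wedge(\xi/N)+1\wedge(D/N)$. The
conditional Cauchy--Schwarz inequality now yields
\begin{align*}
d&\le Cm\,\E\Big[(S+v)\Big\{1\wedge\frac SN
+\Big(1\wedge\frac Sx\Big)\Big(1\wedge\frac{S+x}N\Big)\Big\}\Big]\\
&\le Cm\,\E\Big[(S+v)\Big(1\wedge\frac SN\Big)\Big]\le\frac{Cmv}N\le Cm\eta .
\end{align*}
Lemma \ref{key} and \eqref{Wlip} give $1/\beta\le\pi_n(1+Cm\eta)$. Also
$\iota=\beta(1-p)$, and $p\le C\eta$ by \eqref{m1} and \eqref{lip}. This
proves \eqref{m2}.

\subsection*{The proof of \eqref{m3}}
Let $\varrho=1$. Then $\iota=p$ and
$\eta=\eta(n)\asymp V(n)/n\asymp1/\pi_n$. Take $c$ so small that the
right side of \eqref{m2} is at most $1/2$. If $m\eta\le c$, then
$|1/p-\pi_n|\le Cm\eta\pi_n\le Cm$.

If $m\eta>c$, then $\pi_n\le Cm$. Let $n'$ be the least integer above
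$n$ with $m\eta(n')\le c$. Since $\eta(n')\ge\eta(n'-1)/2>c/(2m)$, we
have $1/p_{m,n}\le1/p_{m,n'}\le2\pi_{n'}\le Cm$. So \eqref{m3} holds in
both cases.

\section{\bf The proof of Theorem \ref{t3}}
\noindent Let $m\ge2$. In this section $C$ may depend on anything fixed
as $n\to\infty$. Put $\overline B(x)=\PP\{S>x\}$. The difference in
\eqref{m4} equals $1/\beta-\pi_n$. By \eqref{gf} and Theorem A4,
\[
\pi_n\sim\frac1{\Gamma(\alpha-1)\Gamma(2-\alpha)\,n\overline B(n)} .
\]
So $\pi_n$ is regularly varying with index $\alpha-1$ and $\pi_n/n\to0$.
By Theorem \ref{t2}, $\beta\pi_n\to1$. Put
$F_0(y)=1-((1-y)^+)^{\alpha-1}$. Integration by parts gives
\[
\Theta:=\int_0^\infty yF_0(y)\,\alpha y^{-\alpha-1}\dd y
=\alpha\int_0^1y^{1-\alpha}(1-y)^{\alpha-2}\dd y ,
\]
and therefore
\begin{equation}\label{const}
\pi_n\,n\overline B(n)\,\Theta\to\alpha .
\end{equation}
We also use that $\PP\{S/n\in\mathrm dy\}/\overline B(n)$ converges
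weakly to $\alpha y^{-\alpha-1}\dd y$ on each interval
$(\varepsilon,\infty)$.

\subsection*{The upper limit}
Apply Lemma \ref{key} with fixed $s$ and $x$. The number $a$ does not
depend on $n$ and tends to 0 as $x\to\infty$. Also
$0\le W(n+x)-\pi_n\le x\pi_n/n\to0$.

Condition on $S=y_nn$, where $y_n\to y>0$. By the law of large numbers,
$\tau/n\to(m-1)y/\E(S\wedge s)$ and $(\xi+D)/n\to y$ in probability. By
regular variation of $W$, $F(\xi+D)\to F_0(y)$. In view of \eqref{tau},
\begin{equation}\label{ptw}
n^{-1}\E[\tau F(\xi+D)\mid S=y_nn]\to\frac{(m-1)yF_0(y)}{\E(S\wedge s)} .
\end{equation}

For domination, use $D\le\sum_{i\le\tau}\xi_{j+i}$. Let
$\tau^{(i)}\ge\tau$ be computed with $S_{j+i}$ replaced by 0. Given $S$,
it is independent of $\xi_{j+i}$ and stochastically at most $\tau+1$.
Thus
\[
\E[\tau D\mid S]\le\sum_{i\ge1}\E[\tau^{(i)};\tau^{(i)}\ge i\mid S]
\le\E[(\tau+1)^2\mid S].
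\]
Since $F(z)\le1\wedge(z/n)$, we obtain
\[
\E[\tau F(\xi+D)\mid S]\le C(S+1)\Big(1\wedge\frac{S+1}n\Big).
\]
By Theorem A4, the events $S\le\varepsilon n$ and $S\ge n/\varepsilon$
contribute to $d$ at most
$C(\varepsilon^{2-\alpha}+\varepsilon^{\alpha-1}+o(1))n\overline B(n)$,
with $C$ independent of $\varepsilon$. Between these levels we use
\eqref{ptw}. With \eqref{const} this gives
\[
\limsup_{n\to\infty}\Big(\frac1\beta-\pi_n\Big)
\le\frac{\alpha(m-1)}{(1-a)\E(S\wedge s)} .
\]
Let $x\to\infty$ and then $s\to\infty$. The upper limit is at most
$\alpha(m-1)$.

\subsection*{Reduction of the lower limit}
If $L_k>0$, then $I_k=0$ and $Z_{k+1}\ge n$. Hence by \eqref{Z}, in all
cases,
\[
g_n(Z_{k+1})=g_n(Z_k-1+\xi_k)-I_kW(n+1-Z_{k+1}).
\]
Summing over a busy period, we get
$\PP_0\{Z\le n\}=\E_0[I_kW(n+1-Z_{k+1})]$.

If $I_k=1$, then $Q_{k+1}=0$. Let $\mathcal H_k$ be generated by
$S_1,\dots,S_k$ and the ticks up to $b_k$. Given $\mathcal H_k$, the
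$R_{j,k}$ are independent Poisson variables with means at most $S_j$.
Together with \eqref{Wlip}, where now $N=n$, this gives
\begin{equation}\label{red}
\frac1\beta-\pi_n\ge\frac{\PP_0\{Z>n\}}\beta
-\frac{\pi_n}{n\beta}\,\E_0\Big[\one\{Q_k=0\}\sum_{j\prec k}(S_j\wedge n)\Big].
\end{equation}
We show that the last expectation is at most $C\beta$, so that the last
term tends to 0.

Choose an admissible $s$ with $\E(S\wedge s)>(m-1)/m$. Then choose
$\gamma<1$ so close to 1 that
\[
\zeta=\gamma^{-1}\E\exp\Big\{-\frac m{m-1}(1-\gamma)(S\wedge s)\Big\}<1 .
\]
For $i\le k$ put
$\theta_{i,k}=\big((m-1)^{-1}\sum_{l=i+1}^k(S_l\wedge s)-s\big)^+$. Let
$A_{i,k}$ be the number of arrivals in $(b_i,b_i+\theta_{i,k}]$ minus
$k-i$. The arrivals after $b_i$ and the service times $S_l$, $l>i$, are
independent of each other and of $\mathcal H_i$. So
$\E[\gamma^{A_{i,k}}\mid\mathcal H_i]\le\e^{ms}\zeta^{k-i}$.

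Let $j\prec k$ and $j\le i\le k$. Jobs $i+1,\dots,k$ use only $m-1$
servers, so $b_k-b_i\ge\theta_{i,k}$. If there is no loss between starts
$j$ and $k$, then $Q_k\ge Q_j+A_{j,k}$. If the last such loss falls
between starts $i-1$ and $i$, then $Q_k\ge n-1+A_{i,k}$. The event
$\{j\prec i\}$ belongs to $\mathcal H_i$. Summing over $i$ and $k$ and
using \eqref{tau}, we get
\begin{equation}\label{geo}
\E\Big[\sum_{k:\,j\prec k}\gamma^{Q_k}\Bigm|\mathcal H_j\Big]
\le C\big(\gamma^{Q_j}+(S_j+1)\gamma^n\big).
\end{equation}

Put $w=\E_0\gamma^{Q}$. If $S_j\le K$ for all $j\prec k$, then
$Z_k=Q_k+1$ with conditional probability at least $\e^{-mK}$. For the
remaining starts we use \eqref{swap}, \eqref{geo} and the independence
of $S_j$ and $Q_j$. This gives
\[
w\le\e^{mK}\E_0\gamma^{Z-1}+C\PP\{S>K\}\,w+C\gamma^n ,
\]
with $C$ independent of $K$. Fix $K$ with $C\PP\{S>K\}\le1/2$. By Lemmas
\ref{Wlem} and \ref{dens},
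$\PP_0\{Z\le l\}\le\beta W(l)\le\beta l\pi_1$. Also $1/\beta=O(n)$.
Hence $w\le C\beta$. By \eqref{swap} and \eqref{geo}, the expectation in
\eqref{red} is at most $C(w+n\gamma^n)\le C\beta$, as required.

\subsection*{The lower limit}
By \eqref{red} and \eqref{const} it remains to prove that
\begin{equation}\label{qlow}
\liminf_{n\to\infty}\frac{\PP_0\{Z>n\}}{n\overline B(n)}\ge(m-1)\Theta .
\end{equation}
Call a job long if its length exceeds $\varepsilon n$. For a long job
$j$, let $\nu_j$ count the $k$ such that $Z_k>n$ and $j$ is the only
long job with $j\prec k$. By \eqref{swap},
$\PP_0\{Z>n\}\ge\E_0[\nu_j;S_j>\varepsilon n]$.

Condition on $S_j=y_nn$ with $y_n\to y>\varepsilon$. This does not
affect the state at $b_j$. By \eqref{swap}, an older job of length above
$K$ is in service at $b_j$ with probability at most $\E[\tau;S>K]$. So
the lengths of the older jobs in service, and $Z_j-Q_j$, are tight as
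$n\to\infty$. Fix $z$ with $(1-y)^+<z<1$. From
$\PP_0\{Z\le l\}\le\beta W(l)$ we get
\[
\liminf_{n\to\infty}\PP_0\{Q_j\ge zn\}\ge1-z^{\alpha-1}.
\]

On the event $Q_j\ge zn$, until the queue first empties, the other $m-1$
servers run independent renewal processes with tight delays. Apply the
functional law of large numbers during job $j$. Arrivals occur at rate
$m$, starts at rate $m-1$ and ticks of job $j$ at rate 1, with errors
$o(n)$ in probability, uniformly over subintervals. So with probability
tending to 1 the queue does not empty. At time $b_j+un$ its length is
at least $n\min(1,z+u)-o(n)$, and job $j$ has $n(y-u)+o(n)$ ticks left.
A start at this time therefore has
\[
Z\ge n\min(1+y-u,\,z+y)-o(n).
\]
This exceeds $n$ for all but $o(n)$ of the $(m-1)yn+o(n)$ starts. With
probability tending to 1 none of these jobs is long, because
$n\overline B(\varepsilon n)\to0$. Letting $z\downarrow(1-y)^+$, we
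obtain
\[
\liminf_{n\to\infty}n^{-1}\E_0[\nu_j\mid S_j=y_nn]\ge(m-1)yF_0(y).
\]
Integrate over $y>\varepsilon$ by Fatou's lemma for weakly convergent
measures, and let $\varepsilon\to0$. This proves \eqref{qlow} and
Theorem \ref{t3}.

\section{\bf The proof of Theorem \ref{t4}}
\noindent Put $t=n\wedge t_*$ and $v=V(t)$.

\subsection*{The lower bound}
If $t_*>n/12$, then $m=n^2/(t_*V(t_*))\le144n/V(n)$. By \eqref{m3} and
Lemma \ref{Wlem}, $1/p\le Cn/V(n)\le Cn/v$.

Let $t_*\le n/12$, and put $u=96t_*$. Take the stationary queue on the
whole line, and attach a service time to every arrival. Let $\chi(y,S)$
be the length of $[y,y+S]\cap[0,u]$. Let $Y$ be the sum of $\chi(y,S)$
over all arrivals, $y$ being the arrival epoch. This is the work that
infinitely many servers would do in $[0,u]$. It is a Poisson sum with
mean $mu$ and variance
\[
\varsigma^2=m\E\int\chi(y,S)^2\dd y\ge\tfrac23\,muV(u)\ge64n^2\ge u^2 .
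\]
Its fourth cumulant is at most $u^2\varsigma^2$, so its fourth central
moment is at most $4\varsigma^4$. By H\"older's inequality,
$\E|Y-mu|\ge\varsigma/2\ge4n$.

The work actually done in $[0,u]$ is the sum of $\chi(y+w,S)$ over the
accepted customers, $w$ being the waiting time. It falls short of $mu$
by the idle time, whose mean is $mpu$. Lost customers contribute $mpu$
to the mean of $Y$. Further,
$\int|\chi(y+w,S)-\chi(y,S)|\dd y\le2wS$, and a customer's waiting time
is independent of its service time. By the formulae of Campbell and
Little, the shifts by $w$ change the sum in absolute mean by at most
twice the mean queue length. Hence
\[
4n\le\E|Y-mu|\le2mpu+2n ,
\]
and $p\ge n/(96mt_*)=v/(96n)$.

\subsection*{The upper bound}
If $mV(n)/n\le c$ with $c$ small, then $t=n$, and the bound follows from
\eqref{m2} and Lemma \ref{Wlem}. Otherwise
\begin{equation}\label{scale}
cn^2\le mtv\le n^2 .
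\end{equation}
If $v\ge t/2$, then $v/n\ge c/\sqrt m$, while
$p\le p_{m,0}\le2/\sqrt m$ by Lemma \ref{greedy} and Theorem A1. So
assume that $v<t/2$. Then $s=2v$ is admissible, and $1/4\le v\le n$.

We first bound moments. Let $K$ be the number of epochs of one
autonomous server in an interval of length $u\le t$. Counting the epochs
that have at least $k$ successors in the interval gives
\begin{equation}\label{palm}
\E(K-k)^+=\int_0^u\PP\{S_1+\dots+S_k\le y\}\dd y,\qquad k\ge0 .
\end{equation}
Let $H(y)=\sum_{k\ge0}\PP\{S_1+\dots+S_k\le y\}$. Summing \eqref{palm}
shows that $\Var K\le2\int_0^u(H(y)-y)\dd y$. By Wald's identity,
$H(y)-y$ is the mean overshoot $\int_{[0,y]}\E(S-y+z)^+H(\mathrm dz)$.
The same identity for $S\wedge s$ gives $H(u)\le2(u+s)$. Therefore
\[
\Var K\le2H(u)V(u)\le4(u+2v)(u\wedge v)\le12uv .
\]
By \eqref{palm} and \eqref{chern},
$\E(K-4u-y)^+\le u\e^{(1-y)/(4s)}$ for $y\ge0$. Hence
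$\E((K-4u)^+)^3\le Cuv^2$. Since
$|K-u|\le(|K-u|\wedge3u)+(K-4u)^+$, we get
$\E|K-u|^3\le Cuv(u+v)$.

For an interval $I$ let $A(I)$ be the number of arrivals in $I$. Let
$\Delta(I)$ be $A(I)$ minus the number of epochs of all servers in $I$.
If $I$ has length $u\le t$, the bounds above and Theorem A3 give
\begin{equation}\label{mom}
\begin{gathered}
\E\Delta(I)^2\le Cmuv,\\
\E|\Delta(I)|^3\le Cmuv\big(\sqrt{muv}+u+v\big).
\end{gathered}
\end{equation}

As in \eqref{tv}, the number of losses of the autonomous system up to a
given time is a sum of terms $\Delta(I)-n$ over disjoint intervals $I$.
Put $u_l=2^{-l}t$, and call $(ku_l,(k+1)u_l]$ an interval of level $l$.
Let $L$ be the least $l\ge0$ with $mu_l\le n/8$. Put $n_l=c_0n2^{-l/8}$,
with $c_0$ chosen so that $\sum_{l\ge1}n_l=n/4$.

Each $I$ splits into intervals of level 0, at most two intervals of each
level $1,\dots,L$, and at most two end pieces, each contained in an
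interval of level $L$. Give these parts the thresholds 0, $n_l$ and
$n/4$ respectively. The thresholds add up to at most $n$. So
$\Delta(I)-n$ is at most the total excess of $\Delta$ over the
thresholds of the parts. No interval of any level is used twice. On end
pieces $\Delta\le A$, and the function $(y-n/4)^+$ is superadditive on
$[0,\infty)$. Taking long-run means, we obtain
\[
mp\le\frac{\E|\Delta(0,t]|}t
+\sum_{l=1}^L\frac{\E|\Delta(0,u_l]|^3}{u_ln_l^2}
+\frac{\E(A(0,u_L]-n/4)^+}{u_L}.
\]

By \eqref{mom} and \eqref{scale}, the first term is at most $Cmv/n$. The
third is at most $2m/n\le8mv/n$, by $(y-n/8)^+\le2y^2/n$ applied to
$y=A(0,u_L]-mu_L$. If $L\ge1$, then $2^L\le16mt/n\le16n/v$. So by
\eqref{mom} the sum is at most
\[
\frac{Cmv}{n^2}\sum_{l=1}^L2^{l/4}\big(n2^{-l/2}+n2^{-l}+v\big)\le\frac{Cmv}n .
\]
Thus $p\le Cv/n$, and Theorem \ref{t4} is proved.

\section{\bf Examples}
\noindent Let the input be Poisson and $\varrho=1$. The orders in the
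first two examples hold up to factors that depend on the service
distribution.

If $\E S^2<\infty$, then $V(x)$ has order $x\wedge1$. By \eqref{m5},
$p_{m,n}$ has order $1/(n+\sqrt m)$.

If $\PP\{S>x\}$ is asymptotic to a multiple of $x^{-\alpha}$,
$1<\alpha<2$, then $V(x)$ has order $x\wedge x^{2-\alpha}$. Formula
\eqref{m5} gives the three regimes of Table \ref{tab}.

\begin{table}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c||c}\hline
Number of servers & Order of $p_{m,n}$\\ \hline
$m\le n^{\alpha-1}$ & $n^{1-\alpha}$\\
$n^{\alpha-1}\le m\le n^2$ &
$n^{-(\alpha-1)/(3-\alpha)}\,m^{-(2-\alpha)/(3-\alpha)}$\\
$m\ge n^2$ & $m^{-1/2}$\\ \hline
\end{tabular}
\medskip
\caption{The critical $M/GI/m/n$ queue with a Pareto-type service tail}
\label{tab}
\end{center}
\end{table}

In this example, as $n\to\infty$, the ratio $p_{m,n}/p_{1,n}$ tends to 1
if $mp_{1,n}\to0$ and to 0 if $mp_{1,n}\to\infty$. So the scale
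$1/p_{1,n}$ in Corollary \ref{c1}(i) cannot be enlarged in general.

Finally, Theorem \ref{t4} gives information at other loads. For Poisson
input, Lemma \ref{greedy} shows that $p$ is nondecreasing in $\varrho$
(rescale time and lengthen the services). It also shows that $\iota$ is
nonincreasing in $\varrho$ (thin the input). Consequently, for all
$m,n\ge1$ and with absolute constants,
\begin{align*}
p_{m,n}&\asymp\frac{\varrho-1}\varrho+\frac{V(n\wedge t_*)}n &&(\varrho\ge1),\\
\iota_{m,n}&\asymp1-\varrho+\frac{V(n\wedge t_*)}n &&(\varrho\le1).
\end{align*}

\section*{\bf APPENDIX}

\noindent{\bf Theorem A1.} (Sevastyanov \cite{Sev}.) \textit{For Poisson
input, $\varrho=1$ and any service distribution,
$1/p_{m,0}=\sum_{j=0}^m\prod_{i=0}^{j-1}(1-i/m)$.}

The terms with $j\le\sqrt m$ are at least $1/2$, so
$p_{m,0}\le2/\sqrt m$.

\medskip
\noindent{\bf Theorem A2.} (Lorden \cite{Lor}.) \textit{For independent
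copies $T_i$ of a positive random variable $T$ and $y\ge0$,}
\[
\sum_{k\ge0}\PP\{T_1+\dots+T_k\le y\}\le\frac y{\E T}+\frac{\E T^2}{(\E T)^2}.
\]

\medskip
\noindent{\bf Theorem A3.} (Rosenthal \cite{Ros}.) \textit{For
independent centered $X_i$,}
\[
\E\Big|\sum X_i\Big|^3\le C\Big[\Big(\sum\E X_i^2\Big)^{3/2}+\sum\E|X_i|^3\Big].
\]

\medskip
\noindent{\bf Theorem A4.} (See \cite{BGT}, Sections 1.5, 1.7 and 8.1.)
\textit{Let $\E S=1$, and let $\overline B(x)=\PP\{S>x\}$ be regularly
varying with index $-\alpha$, $1<\alpha<2$. Then as $x\to\infty$
\[
\E[S^2;S\le x]\sim\frac{\alpha x^2\overline B(x)}{2-\alpha},\qquad
\E[S;S>x]\sim\frac{\alpha x\overline B(x)}{\alpha-1},
\]
\[
\E\e^{-S/x}-1+\frac1x\sim\frac{\Gamma(2-\alpha)}{\alpha-1}\overline B(x).
\]
If $a_k\ge0$ is monotone, $\ell$ is slowly varying and
$\sum a_kz^k\sim(1-z)^{-\alpha}\ell(1/(1-z))$ as $z\uparrow1$, then
$a_k\sim k^{\alpha-1}\ell(k)/\Gamma(\alpha)$.}

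\end{document}
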